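# A Reconstruction Ceiling for Random Deconvolutional Networks, with Thresholds in Depth and Kernel Size

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2017) observed that a random CNN (convolutional neural network) followed by a random DCN (deconvolutional network) can reconstruct its input. They explained this through the limit of infinitely many channels. We determine how good that reconstruction can be in their model of zero-insertion up-sampling, isotropic filters and channel-mean output, with periodic boundaries. Every decoder has a ceiling $\mathcal A$: for any encoder and any image, the cosine between the limit output and the input, averaged over translations of the input, is at most $\mathcal A$. The constant image attains it. For bounded kernel sizes and up-sampling factors, arranged arbitrarily, $-\log\mathcal A$ is within constant factors of an explicit sum of squares with one term per up-sampling layer. With $k$ up-sampling layers of factor two and $3\times3$ kernels, the best ceiling passes from $0$ to $1$ at $(0.2013\ldots)\,k\log k+O(k)$ convolutions. With one odd kernel after each such layer, the critical kernel size has order $2^{\sqrt{(\log_2k)/2}}$. We also give an upper bound for finitely many channels.

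## 1. Introduction

Networks with random weights show what an architecture does before any training. He et al. (2017) ran a random VGG encoder into an independent random decoder and obtained recognizable images. For a variant whose last layer averages the channels, they identified the infinite-channel limit. For networks of stride-one convolutions, they then bounded the angle $\Phi$ between this limit and a positive input $X$:
$$\cos\Phi\ge 1-\frac1M\sum_x\epsilon_xX_x. \tag{1}$$
Here $M=\sum_xX_x^2$, and $\epsilon_x$ is the difference between a pixel and a local average. They state that their analysis carries over to the CNN-DCN architecture. Their limit formula does, but the proof of (1) needs every output pixel to have the same pattern of routes from the input, and up-sampling destroys this. We determine what replaces (1). Our question draws on two subjects, *checkerboard artifacts* and *singular measures*.

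Checkerboard artifacts are a known defect of DCNs. Odena et al. (2016) traced them to uneven overlap when the stride does not divide the kernel size, and noted that they can compound over layers. Sugawara et al. (2018) and Kinoshita and Kiya (2020) give conditions under which they vanish exactly. Jacot et al. (2019) find them in the neural tangent kernel of deep DCNs, and Tang et al. (2022) study them in the frequency domain. Our concern is their total cost in reconstruction quality, and the amount of convolution needed to remove it.

Singular measures enter through the route counts. With one $3\times3$ convolution per doubling, the counts along each axis form Stern's diatomic sequence. Baake and Coons (2018) proved that the associated measure is singular, by the Fourier argument of Erdős (1939), and our constant $\gamma$ below appears in their proof. Bettin et al. (2017) obtained the small moments of the sequence, from which exponential decay of the ceiling follows for this one decoder. Protasov (2000) characterized absolute continuity for a repeated nonnegative mask, and Hare et al. (2018) computed entropies for a family of uniform masks. These works repeat one fixed mask at every scale. To optimize over architectures we need estimates that are uniform when the masks change with the scale and become arbitrarily long. The form of our answer is modeled on the square-sum criteria for product measures (Kakutani, 1948) and Riesz products (Zygmund, 1959). Neither applies directly, because overlapping kernels produce carries between scales.

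We make three contributions, all in the model of Section 2.

First, we show that, on average over translations, the infinite-channel CNN-DCN with $\ell_2$-pooling satisfies (1) with an extra factor $\mathcal A$. No encoder exceeds $\mathcal A$ on any image.

Second, we determine $-\log\mathcal A$ up to constant factors for every decoder with bounded kernel sizes and up-sampling factors. For decoders that double the resolution at each stage, we locate the thresholds in depth and in odd kernel size. To our knowledge, this two-sided law and both thresholds are new.

Third, we bound the reconstruction quality for finitely many channels, including with a random linear last layer.

## 2. Preliminaries

### 2.1 Deconvolutional network architecture

An image is a nonzero real array $X$ on the torus $(\mathbb Z/D\mathbb Z)^2$. A decoder has $k$ stages, numbered from the output, so stage $k$ runs first.

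Stage $j$ up-samples by an integer factor $u_j\ge2$, moving pixel $y$ to $u_jy$ and filling the gaps with zeros. It then applies a set $T_j$ of stride-one convolutions without bias, each followed by ReLU. Convolution $t$ has an $r_t\times r_t$ kernel and $N_t$ channels. Only $T_1$ must be nonempty. The output $\mathbf f$ is the mean of the channels of the last convolution. Put
$$q_0=1,\qquad q_j=u_1\cdots u_j,\qquad q=q_k,\qquad s_t=q_{j-1}\ \ (t\in T_j),$$
and assume $q\mid D$. We call the decoder *VGG-type* if all $u_j=2$ and all $r_t=3$.

An *encoder* is any rule, trained or not, that assigns to each image a nonzero feature map on the grid of side $D/q$. This feature map, the *code*, may have any number of channels. It must be independent of the decoder's filters.

### 2.2 Random distributions

The decoder's filters are independent. Within a layer they share an isotropic density with finite fourth moment. For a filter $w$, let $\xi=\mathrm{ReLU}(w_1)$. Let $K$ bound $\mathrm{Var}(\xi^p)/(\mathbb E\xi^p)^2$ for $p=1,2$ in all layers. Gaussian filters have $K=5$.

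Call the squared norm of the channel vector at a pixel its *energy*. We use Theorem 5.1 of He et al., whose proof covers convolution, up-sampling and $\ell_2$-pooling. As the numbers of channels go to infinity, the normalized output converges almost surely to an image $\mathbf f^*\ge0$. Its square at $x$ is proportional to the sum, over input pixels $y$, of the energy at $y$ times the number of routes from $y$ to $x$.

For the decoder this reads
$$\frac{\mathbf f^*(x)^2}{\|\mathbf f^*\|^2}=\Pr(qV+\mathbf Z=x),\qquad Z=\sum_ts_t\eta_t. \tag{2}$$
Here $V$ is a code pixel drawn in proportion to its energy. Each $\eta_t$ is uniform on the $r_t$ consecutive offsets of kernel $t$, and $\mathbf Z$ is a pair of copies of $Z$. All these variables are independent.

## 3. Theories on Random Deconvolution

We first identify the ceiling, then estimate it, and finally optimize it over architectures. All proofs are in the Appendix.

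**Notations.** Let $\Phi$ be the angle between $\mathbf f^*$ and $X$. Let $\overline{\cos}\,\Phi$ be the mean of $|\cos\Phi|$ over the translates $X(\cdot-\tau)$, $\tau\in\{0,\dots,q-1\}^2$, each encoded separately. Write $T_{\le j}=T_1\cup\dots\cup T_j$ and
$$\rho_j(x)=q_j\Pr(Z\equiv x \bmod q_j),\qquad a_r(x)=\frac{\sin\pi rx}{r\sin\pi x}.$$
Let $U$ be uniform modulo $q$. Logarithms without a subscript are natural.

**Definition 3.1 (Ceiling and leakage).** The *ceiling* of a decoder, the *leakage* of its stage $j$, and its total leakage are
$$\mathcal A=\Big(\mathbb E\sqrt{\rho_k(U)}\Big)^2,\qquad \gamma_j=\prod_{t\in T_{\le j}}|a_{r_t}(s_t/q_j)|,\qquad \Gamma=\sum_{j=1}^k\gamma_j^2 .$$

The leakage is the Fourier amplitude at period $q_j$ that survives the convolutions following the up-sampling in stage $j$.

### 3.1 The limit image and the input

**Theorem 3.1 (Ceiling).**

(a) For every encoder and every image, $\overline{\cos}\,\Phi\le\mathcal A$. If $\max_x|X_x|$ is at most $B$ times the root mean square of $X$, then also $|\cos\Phi|\le B\mathcal A$.

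(b) Let the encoder be the infinite-channel limit of a random CNN with stride-one convolutions and non-overlapping $\ell_2$-pooling of total factor $q$. Then for $X\ge0$,
$$\mathcal A\Big(1-\frac1M\sum_x\epsilon_xX_x\Big)\le\overline{\cos}\,\Phi\le\mathcal A .$$
Here $\epsilon_x=X_x-\overline X_x$, and $\overline X$ is the convolution of $X$ with a probability vector. This vector depends only on the architecture and is supported on the displacements of its routes. For a constant image, $\cos\Phi=\mathcal A$.

So no translation-invariant guarantee, such as (1), can exceed $\mathcal A$ on any image. One stage with one $3\times3$ convolution already has $\mathcal A=\frac12+\frac{\sqrt2}3$. This is an error of $13.7^\circ$ on the constant image, for which (1) would give none.

### 3.2 Size of the ceiling

The definition of $\mathcal A$ is a sum over $q\ge2^k$ residues. The next theorem reduces it to $k$ explicit terms.

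**Theorem 3.2 (Square-sum law).** Suppose that all $u_j$ and $r_t$ are at most $R$. Then
$$\frac{\Gamma}{164R}\le-\log\mathcal A\le C_R\,\Gamma ,$$
where $C_R$ depends only on $R$.

The constants do not depend on the number of stages, the number of convolutions or their placement. In particular, a sequence of such decoders has $\mathcal A\to1$ exactly when $\Gamma\to0$, and $\mathcal A\to0$ exactly when $\Gamma\to\infty$.

### 3.3 Network depth

For VGG-type decoders the answer is governed by
$$\gamma=\prod_{l\ge1}\frac{|1+2\cos(2\pi/2^l)|}3\approx0.083432 .$$

**Theorem 3.3 (Equal stages).** For a VGG-type decoder with $m\ge1$ convolutions in each stage,
$$-\log\mathcal A=\frac14\gamma_1^2+\frac12\sum_{j=2}^k\gamma_j^2+O(\Gamma/m),$$
with an absolute implied constant.

Here $\gamma_j\to\gamma^m$ as $j\to\infty$, so the decay rate per stage is $(\frac12+O(1/m))\gamma^{2m}$. Redistributing the convolutions cannot avoid this loss.

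**Theorem 3.4 (Depth threshold).** Let $\mathcal A^*(k,L)$ be the largest ceiling of a VGG-type decoder with $k$ stages and at most $L$ convolutions. There are absolute constants $c,C>0$ such that, for $1\le L\le k^2$,
$$c\,k\gamma^{2L/k}\le-\log\mathcal A^*(k,L)\le C\,k\gamma^{2L/k}.$$
Put $\kappa=1/(2\log(1/\gamma))=0.2013\ldots$. As $k\to\infty$, we have $\mathcal A^*\to0$ if $L/k-\kappa\log k\to-\infty$, and $\mathcal A^*\to1$ if $L/k-\kappa\log k\to+\infty$.

### 3.4 Kernel size

With $u_j=2$, an even kernel in every stage gives $\Gamma=0$, which is the divisibility rule of Odena et al. Odd kernels always leak, but large ones can leak very little.

**Theorem 3.5 (Kernel threshold).** Consider decoders with $k$ stages, all $u_j=2$, and one convolution of odd size per stage. Put $y=\sqrt{(\log_2k)/2}$ and let $k\to\infty$. If all kernel sizes are at most $2^y/8$, then $\mathcal A\to0$. There is a choice of kernel sizes at most $5\cdot2^y$ for which $\mathcal A\to1$.

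### 3.5 Finitely many channels

Let $\Phi_N$ be the angle between the actual output and $X$. Its cosine is taken to be $0$ if the output vanishes.

**Theorem 3.6 (Finite width).** Put $\sigma=K\sum_t1/N_t$ and $\delta=\sum_t\exp\big(-N_t/(8+8K)\big)$. For every encoder and every image,
$$\mathbb E\,\overline{\cos}\,\Phi_N\le e^{5\sigma}\mathcal A+\delta .$$
If the last convolution is instead a single filter without ReLU, the bound is $2(e^{5\sigma}\mathcal A+\delta)^{1/3}$, with that layer omitted from $\sigma$ and $\delta$.

In particular, suppose that all $u_j=2$ and each stage has at most $m$ convolutions, all of odd size at most $R$. If every ReLU layer has at least $N$ channels, then for either last layer
$$\mathbb E\,\overline{\cos}\,\Phi_N\le Ce^{-c\min(k,N)},$$
where $c,C>0$ depend only on $m,R,K$.

## 4. Discussion and Conclusions

The theorems of He et al. are not contradicted. What fails is the transfer of their reconstruction bound to networks with up-sampling. That transfer costs the factor $\mathcal A$, which no encoder can recover on average over translations. For VGG-type decoders, keeping $\mathcal A$ bounded below takes about $\kappa\log k$ convolutions per stage.

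The collapse to zero is an asymptotic statement. The constant $\gamma^2$ is small, and $k\le\log_2D$. At ordinary image sizes the ceiling therefore appears as a fixed residual error rather than a loss of the whole image.

Theorem 3.1(a) extends in two simple ways. The first concerns the Pearson correlation, which He et al. use in their experiments. For a nonconstant image and $\mathcal A<1$, its absolute value averages at most $\mathcal A/\sqrt{1-\mathcal A^2}$ over translations. To see this, apply the theorem, with the same codes, to the centered image and to the constant image.

The second concerns zero padding, which only deletes routes. If every code pixel keeps a fraction at least $p$ of its routes, the same proof gives the bound $\mathcal A/\sqrt p$.

We have not treated biases, skip connections or interpolating up-samplers. For finite width we have proved only an upper bound.

## Appendix A. Proofs of the Theories on Random Deconvolution

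Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$, so that $|\mathbb E\,\mathbf e(x\eta_t)|=|a_{r_t}(x)|$. A $1\times1$ convolution changes neither $\mathcal A$ nor $\Gamma$, so in A.2 we assume $r_t\ge2$.

### A.1 The limit image and the input

**Proof of Theorem 3.1.** (a) For a residue $b\in(\mathbb Z/q\mathbb Z)^2$, put
$$\nu(b)=\Pr(\mathbf Z\equiv b),\qquad \mu(b)=\frac1M\sum_{x\equiv b}X_x^2 .$$
The coordinates of $\mathbf Z$ are independent, so $q^{-1}\sum_b\sqrt{\nu(b)}=\mathcal A$.

By (2), the class $b$ carries the fraction $\nu(b)$ of $\|\mathbf f^*\|^2$, whatever the code is. Cauchy–Schwarz within each class gives
$$\frac{\langle\mathbf f^*,|X|\rangle}{\|\mathbf f^*\|\|X\|}\le\sum_b\sqrt{\nu(b)\mu(b)} . \tag{3}$$
Translation replaces $\mu(b)$ by $\mu(b-\tau)$, and $\mathbb E_\tau\sqrt{\mu(b-\tau)}\le1/q$ by Jensen's inequality. This proves the first claim. The second follows from $\mu(b)\le B^2/q^2$.

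(b) Let $I$ be a pixel drawn with probability $X_x^2/M$, and let $\tau$ be an independent uniform translation. In the encoder, a convolution spreads energy uniformly over its offsets, and pooling by $u$ sends it from $y$ to $\lfloor y/u\rfloor$. Hence
$$V=\lfloor(I+\tau+\mathbf Z')/q\rfloor ,$$
where $\mathbf Z'$ is the sum of the encoder's independent offsets, each multiplied by its scale.

The remainder $\phi$ in this division is uniform and independent of $(I,\mathbf Z',\mathbf Z)$. Put $\Delta=\mathbf Z'-\phi+\mathbf Z$. Then $(\Delta,\mathbf Z)$ is independent of $I$, and the output pixel $O=qV+\mathbf Z$ satisfies
$$O-\tau=I+\Delta,\qquad O\equiv\mathbf Z \pmod q .$$
The map $(\tau,x)\mapsto(x\bmod q,\ x-\tau)=(b,y)$ is a bijection, so
$$\overline{\cos}\,\Phi=\frac1{q^2}\sum_{\tau,x}\sqrt{\Pr(O=x\mid\tau)}\,\frac{X_{x-\tau}}{\sqrt M}=\frac1{qM}\sum_{b,y}X_y\sqrt{\nu(b)\,\mathbb E[X_{y-\Delta}^2\mid\mathbf Z\equiv b]} .$$
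By Jensen's inequality this is at least $\frac{\mathcal A}M\sum_yX_y\overline X_y$, where
$$\overline X_y=\sum_b\frac{\sqrt{\nu(b)}}{q\mathcal A}\,\mathbb E[X_{y-\Delta}\mid\mathbf Z\equiv b].$$
The weights sum to one, which gives the lower bound. A constant image has $\epsilon=0$ and equals all its translates. ∎

### A.2 Size of the ceiling

We begin with elementary facts about the Dirichlet kernel. Part (iii) is a classical extremal property of intervals.

**Lemma A.1.** Let $r\ge2$.

(i) If $|x|\le\frac12$, then $|a_r(x)|\le\exp(-\min(1,r|x|)^2)\le e^{-x^2}$.

(ii) If $r|x|\le\frac12$, then $a_r(x)\ge e^{-2r^2x^2}$.

(iii) If $Q\ge2$ and $n$ are integers with $Q\nmid n$, then $|a_r(n/Q)|\le|a_r(1/Q)|$. The right side is $0$ if $Q\mid r$, and at least $1/r$ otherwise.

*Proof.* For $r|x|<1$, Euler's product for the sine gives
$$-\log a_r(x)=\sum_{p\ge1}\frac{\zeta(2p)}p(r^{2p}-1)x^{2p}. \tag{4}$$
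The first term is at least $r^2x^2$. If $r|x|\le\frac12$, the sum is at most $-\zeta(2)\log(1-r^2x^2)\le2r^2x^2$, which proves (ii).

For $1/r\le|x|\le\frac12$, the value $|a_r(x)|$ is $0$ if $r=2$, at most $\frac13$ if $r=3$, and at most $1/(r\sin(\pi/r))<1/e$ if $r\ge4$. This completes (i).

The inequality in (iii) is equivalent to
$$|\sin(\pi rn/Q)|\,\sin(\pi/Q)\le|\sin(\pi r/Q)|\,|\sin(\pi n/Q)| .$$
Reducing modulo $Q$ and changing signs, we may assume $0\le r\le Q/2$ and $1\le n\le Q/2$. The cases $r\le1$ are trivial. Otherwise $|a_r|$ decreases on $(0,\frac1{2r}]$ by (4). On $[\frac1{2r},\frac12]$ it is at most $1/(r\sin\frac\pi{2r})=a_r(\frac1{2r})$. Since $1/Q\le\frac1{2r}$, the inequality follows. Finally, $|\sin(\pi r/Q)|\ge\sin(\pi/Q)$ unless $Q\mid r$. ∎

**Proof of the lower bound in Theorem 3.2.** We construct a statistic that separates $Z$ from $U$. If $t\notin T_{\le j}$, then $q_j\mid s_t$. Hence $|\mathbb E\,\mathbf e(Z/q_j)|=\gamma_j$. Choose $|\omega_j|=1$ so that $\chi_j(x)=\omega_j\mathbf e(x/q_j)$ has $\mathbb E\chi_j(Z)=\gamma_j$, and put
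$$S=\sum_j\gamma_j\,\mathrm{Re}\,\chi_j .$$
Then $\mathbb ES(Z)=\Gamma$.

The terms of $S(U)$ are martingale differences for the filtration generated by $U\bmod q_j$. Hoeffding's lemma gives $\mathbb Ee^{\lambda S(U)}\le e^{\lambda^2\Gamma/2}$.

For $S(Z)$, order the convolutions by nondecreasing scale and reveal the $\eta_t$ in this order. For $t\in T_{\le j}$ put
$$\ell_{tj}=\min(1,r_ts_t/q_j),\qquad g_{tj}=\exp\Big(-\sum_{t'>t,\ t'\in T_{\le j}}\ell_{t'j}^2\Big).$$
By Lemma A.1(i), changing $\eta_t$ changes $\mathbb E[\chi_j(Z)\mid\eta_{\le t}]$ by at most $2\pi\ell_{tj}g_{tj}$. There is no change if $t\notin T_{\le j}$. So the $t$-th increment of the Doob martingale of $S(Z)$ lies, given the past, in an interval of length
$$d_t=2\pi\sum_{j:\ t\in T_{\le j}}\gamma_j\ell_{tj}g_{tj}.$$

Since $\ell_{tj}\le1$, comparison with $\int_0^\infty e^{-v}dv$ gives $\sum_t\ell_{tj}^2g_{tj}\le e$. For $j\le j'$ and $t\in T_{\le j}$ we have $\ell_{tj'}\le R\,2^{j-j'}\ell_{tj}$ and $g_{tj'}\le1$. Therefore
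$$\sum_td_t^2\le4\pi^2eR\sum_{j,j'}\gamma_j\gamma_{j'}2^{-|j-j'|}\le12\pi^2eR\,\Gamma .$$
Hoeffding's lemma gives $\mathbb Ee^{-\lambda S(Z)}\le\exp(-\lambda\Gamma+\lambda^2\sum_td_t^2/8)$. Since $\rho_k$ is the density of $Z\bmod q$ with respect to $U$, Cauchy–Schwarz yields
$$\mathcal A\le\mathbb Ee^{-\lambda S(Z)}\;\mathbb Ee^{\lambda S(U)}\le\exp(-\lambda\Gamma+41R\lambda^2\Gamma).$$
Take $\lambda=1/(82R)$. ∎

For the upper bound we expose one digit at a time. Put $\beta_j=\rho_j/\rho_{j-1}-1$, with $\beta_j=0$ where $\rho_{j-1}=0$. Then
$$\rho_k=\prod_j(1+\beta_j),\qquad 0\le1+\beta_j\le u_j,\qquad\mathbb E[\beta_j(U)\mid U\bmod q_{j-1}]=0 .$$

**Lemma A.2.** If $|\beta_j|\le b_j$ everywhere and $u_j\le R$ for all $j$, then $-\log\mathcal A\le\max(2,\log R)\sum_jb_j^2$.

*Proof.* We have $\sqrt{1+\beta_j}\ge1+\beta_j/2-\beta_j^2/2$ and $\sqrt{1+\beta_j}\ge(1+\beta_j)/\sqrt R$. So the conditional mean of $\sqrt{1+\beta_j(U)}$ is at least $\max(1-b_j^2/2,\,R^{-1/2})$. This is at least $e^{-b_j^2}$ if $b_j\le1$, and at least $R^{-b_j^2/2}$ otherwise. Multiply over $j$ and square. ∎

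The next lemma bounds $\beta_j$ using only the stages $i+1,\dots,j$. For $0\le i<j$ put $Q=q_j/q_i$ and
$$\psi(n)=\prod_{t\in T_{\le j}\setminus T_{\le i}}\mathbb E\,\mathbf e(ns_t\eta_t/q_j),\qquad \mathcal D=\sum_{u_j\mid n,\ n\not\equiv0}|\psi(n)|,\qquad \mathcal N=\sum_{u_j\nmid n}|\psi(n)| .$$
Both sums run over $n$ modulo $Q$.

**Lemma A.3.** Let $z=\sum_{t\in T_{\le i}}s_t\eta_t$. Then
$$\rho_j(x)=q_i\,\mathbb E\Big[\mathbf 1_{z\equiv x\bmod q_i}\sum_{n\bmod Q}\psi(n)\,\mathbf e\big(n(z-x)/q_j\big)\Big], \tag{5}$$
and $\rho_{j-1}(x)$ is the same expression restricted to $u_j\mid n$. If $\mathcal D\le\frac12$, then $|\beta_j|\le2\mathcal N$ everywhere.

*Proof.* The variable $Z-z$ is a multiple of $q_i$ and is independent of $z$. Condition on $z$, and apply Fourier inversion to $(Z-z)/q_i$ modulo $Q$ and modulo $Q/u_j$. The two formulas give $\rho_{j-1}\ge(1-\mathcal D)\rho_i$ and $|\rho_j-\rho_{j-1}|\le\mathcal N\rho_i$. ∎

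The main step is to choose $i$ so that the omitted stages change $\gamma_j$ by a bounded factor, while the retained stages suppress all high frequencies.

**Lemma A.4.** If all $u_j,r_t\le R$, then $|\beta_j|\le C'_R\gamma_j$ everywhere, with $C'_R$ depending only on $R$.

*Proof.* For $t\in T_{\le j}$, the integer $q_j/s_t$ is a multiple of $u_j$. By Lemma A.1(iii),

$(\ast)$ if $u_j\nmid n$, each factor of $|\psi(n)|$ is at most the corresponding factor of $|\psi(1)|$.

If $\gamma_j=0$, then $(\ast)$ and (5) with $i=0$ give $\beta_j=0$. So assume $\gamma_j>0$.

*Choice of $i$.* Put $W_l=\sum_{t\in T_{\le l}}(s_t/q_j)^2$ for $0\le l\le j$. Let $i\le j$ be the largest index with $W_i\le8q_i/q_j$. It exists because $W_0=0$.

Every factor of $\gamma_j$ is at least $\exp(-c_R(s_t/q_j)^2)$, where $c_R=4R^2\log R$. This follows from Lemma A.1(ii) when $r_ts_t/q_j\le\frac12$, and from (iii) otherwise. So the factors from $T_{\le i}$ have product at least $e^{-8c_R}$.

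If $i=j$, we are done, because $|\beta_j|\le R$. Otherwise $|\psi(1)|\le e^{8c_R}\gamma_j$, and maximality of $i$ gives
$$W_l-W_i\ge4q_l/q_j\qquad(i<l\le j). \tag{6}$$

*Bound on $\mathcal D$.* For $0<|n|\le Q/2$, let $l\in(i,j]$ be the largest index with $|n|q_{l-1}/q_j\le\frac12$. The index $i+1$ qualifies, so $l$ exists. By maximality, or trivially if $l=j$, we have $|n|q_l/q_j\ge\frac12$. Hence (6) gives
$$n^2(W_l-W_i)\ge2|n| .$$
Apply Lemma A.1(i) to the factors from stages $i+1,\dots,l$. We get $|\psi(n)|\le e^{-2|n|}$, so $\mathcal D\le2/(e^2-1)<\frac12$.

*Bound on $\mathcal N$.* Suppose in addition that $u_j\nmid n$ and $|n|\ge2R$. For $t$ in stages $i+1,\dots,l$, the number $x=s_t/q_j$ satisfies $r_tx\le\frac14$. Lemma A.1(i) and (ii) give
$$\frac{|a_{r_t}(nx)|}{a_{r_t}(x)}\le e^{-n^2x^2+2R^2x^2}\le e^{-n^2x^2/2}.$$
Using $(\ast)$ for the remaining factors, $|\psi(n)|\le e^{-|n|}|\psi(1)|$. For $|n|<2R$, $(\ast)$ gives $|\psi(n)|\le|\psi(1)|$. Thus $\mathcal N\le4R|\psi(1)|$, and Lemma A.3 gives $|\beta_j|\le8Re^{8c_R}\gamma_j$. ∎

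Lemmas A.2 and A.4 together prove the upper bound in Theorem 3.2. ∎

### A.3 Network depth

Put $\alpha_l=|a_3(2^{-l})|$. Then $\alpha_1=\alpha_2=\frac13$, $\alpha_l>\frac45$ for $l\ge3$, and $\gamma=\prod_l\alpha_l$. A VGG-type decoder with $m_i=|T_i|$ has
$$\gamma_j=\prod_{i\le j}\alpha_{j-i+1}^{m_i}. \tag{7}$$

**Proof of Theorem 3.3.** Theorem 3.2 covers bounded $m$, so let $m$ be large. Translating $Z$ changes neither $\mathcal A$ nor $\gamma_j$, so take $\eta_t\in\{-1,0,1\}$. All $\rho_j$ are positive, all $\gamma_j\le3^{-m}$, and $\beta_1=\pm\gamma_1$.

For $j\ge2$, apply (5) with $j-i=h=\min(j,\lceil2\log_2m\rceil)$. Then $Q=2^h\le2m^2$ and $\psi(n)=\prod_{l=1}^ha_3(n/2^l)^m$. We need three estimates.

- Every $n\not\equiv0$ has a factor $a_3(\frac12)^m$, so $\mathcal D\le Q3^{-m}$.
- Let $n$ be odd with $n\not\equiv\pm1\bmod Q$. Let $l$ be least with $n\not\equiv\pm1\bmod2^l$. Then $l\ge3$ and $n/2^l\equiv\frac12\pm2^{-l}\pmod1$, so $|a_3(n/2^l)|\le\frac13\le\frac5{12}\alpha_l$. By $(\ast)$, $|\psi(n)|\le(5/12)^m|\psi(1)|$.
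- Either $i=0$ or $2^h\ge m^2$. In both cases $|z|\le2^j/m$, and Lemma A.1(ii) gives $\psi(\pm1)=(-1)^m\gamma_j(1+O(1/m))$.

Substituting into (5), we obtain, uniformly in $x$ and $j\ge2$,
$$\beta_j(x)=(-1)^m\,2\gamma_j\cos(2\pi x/2^j)+O(\gamma_j/m).$$
Consequently
$$\beta_j(x)^2=2\gamma_j^2\big(1+\cos(2\pi x/2^{j-1})\big)+O(\gamma_j^2/m).$$

The function $\beta_j$ takes opposite values on the two lifts of a residue modulo $2^{j-1}$. So the conditional mean of $\sqrt{1+\beta_j}$ is
$$H_j=\tfrac12\Big(\sqrt{1+\beta_j}+\sqrt{1-\beta_j}\Big)=\exp\big(-\beta_j^2/8+O(\beta_j^4)\big).$$
Let $\widetilde{\mathbb E}$ be expectation under the probability density $\prod_j\sqrt{1+\beta_j}/H_j$ with respect to $U$. Then
$$\sqrt{\mathcal A}=\widetilde{\mathbb E}\prod_jH_j=\exp\Big(-\frac{\gamma_1^2}8-\frac14\sum_{j\ge2}\gamma_j^2+O(\Gamma/m)\Big)\ \widetilde{\mathbb E}\exp\Big(-\frac14\sum_{j\ge2}\gamma_j^2\cos\frac{2\pi x}{2^{j-1}}\Big).$$
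Under this density, given $x\bmod2^{j-2}$, the two lifts modulo $2^{j-1}$ have probabilities $\frac12+O(3^{-m})$. The $j$-th cosine takes opposite values on them. Successive conditioning shows that the last expectation is $\exp(O(3^{-m}\Gamma))$. ∎

**Proof of Theorem 3.4.** By Theorem 3.2, it suffices to show that the least possible $\Gamma$ has order $k\gamma^{2L/k}$.

By (7), each convolution contributes at least $\log\gamma$ to $\sum_j\log\gamma_j$. So $\prod_j\gamma_j\ge\gamma^L$, and the AM–GM inequality gives $\Gamma\ge k\gamma^{2L/k}$.

For the converse, if $L<3k$, then any decoder has $\Gamma\le k\le\gamma^{-6}k\gamma^{2L/k}$. Otherwise put $m=\lfloor L/k\rfloor-2$, so that $1\le m\le k$. Use $3m$ convolutions in stage 1 and $m$ in every other stage. The total is $(k+2)m\le L$.

By (4), $\alpha_{l+1}\ge\alpha_l^{1/4}$ for $l\ge2$. Together with $\alpha_1=\alpha_2$, this gives $\prod_{l>j}\alpha_l\ge\alpha_j^2$ for all $j\ge1$. Hence
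$$\gamma_j=(\alpha_1\cdots\alpha_j\cdot\alpha_j^2)^m\le\gamma^m,$$
and $\Gamma\le\gamma^{-6}k\gamma^{2L/k}$. The two limits follow from these bounds and the monotonicity of $\mathcal A^*$ in $L$. ∎

### A.4 Kernel size

**Proof of Theorem 3.5.** Suppose all sizes are odd and at most $R$, and put $d=\lceil\log_2R\rceil+1$. By Lemma A.1, the factor $|a_r(2^{-l})|$ is at least $1/R$ for $l\le d$, and at least $\exp(-2R^24^{-l})$ for $l>d$. So every stage has
$$\gamma_j\ge R^{-d}/e. \tag{8}$$
The lower bound in Theorem 3.2 gives, with an absolute $c>0$,
$$-\log\mathcal A\ge ckR^{-2d-1}\ge ck\,2^{-2(\log_2R+2)^2}.$$
For $R=2^y/8$ this is $c\,2^{4y-2}$, since $k=2^{2y^2}$. It tends to infinity.

For the construction, take $d=\lceil y\rceil+1$ and let every kernel have size $r=2^d+1\le5\cdot2^y$. For odd $n$ and $1\le l\le d$, we have $|a_r(n/2^l)|=1/r$.

Apply Lemma A.3 with $j-i=h=\min(j,d)$. There are $2^{l-1}$ frequencies $n/Q$ with reduced denominator $2^l$, and each has $|\psi(n)|=r^{-l}$. Thus $\mathcal D\le1/(r-2)\le\frac12$ and $|\beta_j|\le(2/r)^h$. Lemma A.2 gives
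$$-\log\mathcal A\le O(r^{-2})+2k\,2^{-2d(d-1)}\le O(r^{-2})+2^{1-2y}\longrightarrow0. \qquad∎$$

### A.5 Finitely many channels

The role of $\sum_t1/N_t$ in controlling norms is familiar from Hanin and Rolnick (2018).

**Proof of Theorem 3.6.** Fix a translate and its code, scaled to total energy one. Number the convolutions $1,\dots,L$ in order of application. Rescaling a layer changes no angle. By isotropy, we can therefore scale each layer $t<L$ so that its conditional expected energy at a pixel is the mean of the input energies over the patch.

Let $Y_x$ be the patch entering the last convolution at $x$, and put $v(x)=\|Y_x\|/r_L$. Scale the output so that $\mathbb E[\mathbf f(x)\mid Y]=v(x)$. Writing $p(x)$ for the probability in (2), we have
$$\mathbb Ev(x)^2=p(x),\qquad \mathbb E\mathbf f(x)^2\le(1+K/N_L)\,p(x). \tag{9}$$

For $t<L$, let $G_t$ be the ratio of total energy after and before layer $t$. Put $G_L=\langle\mathbf f,v\rangle/\|v\|^2$, and set $G_t=1$ whenever a denominator vanishes. Then
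$$\|v\|^2=\prod_{t<L}G_t,\qquad\|\mathbf f\|\ge G_L\|v\| .$$

Given the earlier layers, $G_t$ is an average of $N_t$ i.i.d. nonnegative variables of mean one. Each is a convex combination over pixels of variables with second moment at most $1+K$. So $\mathrm{Var}\,G_t\le K/N_t$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\Pr(G_t<\tfrac12)\le\exp\big(-N_t/(8+8K)\big).$$

The polynomial $1-2(G-1)+8(G-1)^2$ is positive everywhere, and it is at least $G^{-2}$ for $G\ge\frac12$. Hence the conditional means of $G_t^{-2}\mathbf 1_{G_t\ge1/2}$ and $G_t^{-1}\mathbf 1_{G_t\ge1/2}$ are at most $1+8K/N_t$.

Let $\mathcal E$ be the event that all $G_t\ge\frac12$. Then $\Pr(\mathcal E^c)\le\delta$ and $\mathbb E[\|\mathbf f\|^{-2}\mathbf 1_{\mathcal E}]\le e^{8\sigma}$. Cauchy–Schwarz, Minkowski's inequality and (9) give
$$\mathbb E|\cos\Phi_N|\le\delta+e^{4\sigma}\frac{(\mathbb E\langle\mathbf f,|X|\rangle^2)^{1/2}}{\|X\|}\le\delta+e^{5\sigma}\frac{\langle\sqrt p,|X|\rangle}{\|X\|}.$$
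Average over translations using (3). The same argument, without layer $L$, bounds the mean cosine between $v$ and $|X|$.

*Linear last layer.* Now the output is $g(x)=w\cdot Y_x/r_L$. The angle depends only on the direction of $w$, so we may take $w$ standard Gaussian. Condition on $Y\ne0$. Then $\mathbb E|g(x)|\le v(x)$, and $\|g\|^2/\|v\|^2$ is a convex combination of squared standard Gaussians. By convexity, $\mathbb E(\|v\|/\|g\|)^{1/2}\le\mathbb E|w_1|^{-1/2}<2$. Hölder's inequality gives
$$\mathbb E|\cos\Phi_N|\le\mathbb E|\cos\Phi_N|^{1/3}\le2\left(\frac{\langle v,|X|\rangle}{\|v\|\|X\|}\right)^{1/3}.$$
Jensen's inequality now yields the second bound.

*The last claim.* Put $k'=\min(k,N)$ and regard all stages above $k'$ as part of the encoder. A zero code contributes nothing, and $\tau$ is still uniform modulo $q_{k'}$. The remaining decoder has $\sigma\le Km$ and $\delta\le mNe^{-N/(8+8K)}$. The argument for (8) gives $\gamma_j\ge(R^{-d}/e)^m$, so its ceiling is at most $e^{-ck'}$ by Theorem 3.2. ∎
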